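# A Sharp Threshold for Global Stability in Wilson–Cowan Networks with Slow Homeostasis and Low Target Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Homeostatic inhibitory plasticity is meant to return a network to its target firing rate. For Wilson–Cowan networks this is known to happen near the set point, up to a Hopf threshold fixed by the tangent of the sigmoid at the target. Here we show that convergence from every initial condition is governed by a secant instead. Let $\rho_*$ be the reciprocal of the steepest secant slope of the logistic function through the target rate $p$. Assume that $p\le 1/5$ and that inhibition is at least as fast as excitation. We prove that all solutions converge to the set point if the spectral radius of the excitatory weights is below $\rho_*-3\tau_1^2/\tau_2$, where $\tau_1$ and $\tau_2$ are the relative time constants of excitation and plasticity. This holds for every network size, wiring pattern, set of transmission delays and excitatory-to-inhibitory weight. The constant $\rho_*$ is sharp in the limit of slow plasticity. Arbitrarily close above it there are directed rings which, for weak excitatory-to-inhibitory coupling, burst forever after one stimulus although their set point is stable. As $p\to0$, $\rho_*$ grows like $\log(1/p)$ while the Hopf threshold grows like $1/p$. For sufficiently small $p$, undirected rings also burst at a constant multiple of $\rho_*$, for every excitatory-to-inhibitory weight.

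## 1 Introduction

Neural circuits keep their firing rates low despite strong recurrent excitation. Homeostatic plasticity is the usual explanation, and it is credited with protecting circuits from seizures and from silence (Turrigiano and Nelson, 2004). This is a claim about large disturbances, so it cannot be settled by linearizing at the target rate.

A standard model of homeostasis is the inhibitory plasticity rule of Vogels et al. (2011), which is used in whole-brain Wilson–Cowan models (Hellyer et al., 2016; Abeysuriya et al., 2018). Nicola et al. (2018) found that networks with this rule can produce mixed-mode oscillations and chaos, and they asked how much excitation the rule can be guaranteed to control. Their answer was that the largest eigenvalue of the excitatory weights should lie below the Hopf threshold $\rho_H=1/\phi'(\phi^{-1}(p))$, where $\phi$ is the sigmoid and $p$ is the target rate. Al-Darabsah et al. (2023) proved local stability below $\rho_H$ for constant row sums and small delays. Nicola and Campbell (2021) studied synchronization above it. These results leave open whether a strongly perturbed network returns to its set point.

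Existing global theory does not settle this. Harnack et al. (2015) treat a different homeostatic controller. Retnaraj et al. (2026) prove global stability for rate networks with fixed weights, under a condition on the maximal slope of the sigmoid. Theorems on slow integral control (Desoer and Lin, 1985; Simpson-Porco, 2021; Gokhale et al., 2026) assume that the network settles to a unique equilibrium whenever the controller is frozen. Here the frozen network may be multistable. In addition, the plastic weight multiplies the inhibitory rate, and so does the error signal that drives it.

In this work we find the threshold for a global guarantee. It is the reciprocal $\rho_*$ of the steepest secant slope of the logistic sigmoid through the target.

- For $p\le1/5$, and inhibition at least as fast as excitation, every network with spectral radius below $\rho_*$ converges globally once plasticity is slow enough. The required slowness is explicit and depends on the network only through its spectral radius (Theorem 1).
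- No larger constant has this property. The counterexamples are large directed rings with weak excitatory-to-inhibitory coupling (Theorem 2).
- For sufficiently small $p$, symmetric connectivity and strong excitatory-to-inhibitory coupling can improve the guarantee by at most a constant factor (Theorem 3).

At low rates, $\rho_H$ is exponentially large in $\rho_*$. Linear analysis therefore greatly overestimates the excitation that homeostasis can be relied on to control.

## 2 Materials and Methods

We use the Wilson–Cowan network (Wilson and Cowan, 1972) in the form studied by Nicola et al. (2018), and allow delays $d_{kj}\ge0$:

$$
\begin{aligned}
\tau_1E_k'&=-E_k+\phi\Big(\sum_{j=1}^N W_{kj}E_j(t-d_{kj})-w_kI_k\Big),\\
I_k'&=-I_k+\phi(\theta E_k),\\
\tau_2w_k'&=I_k(E_k-p).
\end{aligned}\tag{1}
$$

Here $E_k$ and $I_k$ are the excitatory and inhibitory activities of node $k$, and $w_k$ is its plastic inhibitory weight. Time is measured in units of the inhibitory time constant, so $\tau_1\ge1$ means that inhibition is at least as fast as excitation. The sigmoid is $\phi(x)=1/(1+e^{-ax})$ with $a>0$. We take $\theta\ge0$ and $0<p<1/2$.

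The matrix $W$ is any nonnegative matrix. It has spectral radius $r(W)$ and row sums $R_k$, and its diagonal may be nonzero. Initial data consist of continuous histories of $E_k$ in $[0,1]$, values $I_k(0)\in[0,1]$, and real values $w_k(0)$.

Put $L=-\phi^{-1}(p)=a^{-1}\ln((1-p)/p)>0$. The only equilibrium is the set point

$$
\bar E_k=p,\qquad \bar I=\phi(\theta p),\qquad \bar w_k=\bar v_k/\bar I,\qquad\text{where }\bar v_k=pR_k+L .
$$

For $-p<y<1-p$ define

$$
h(y)=\phi^{-1}(p+y)+L,\qquad \sigma(y)=\frac{h(y)}y=\int_0^1h'(sy)\,ds .
$$

Thus $1/\sigma(y)$ is a secant slope of $\phi$ through the target. The two thresholds are

$$
\rho_H=\sigma(0)=\frac1{ap(1-p)},\qquad \rho_*=\min_y\sigma(y).
$$

The function $h'(y)=1/[a(p+y)(1-p-y)]$ is strictly convex, and it decreases for $y<1/2-p$. Hence $\sigma$ is strictly convex, with $\sigma'<0$ for $y\le1/2-p$. It tends to infinity at both ends of its domain, so it has a unique minimizer $y^*>1/2-p$. It follows that

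$$
L<\rho_*\le\sigma(1-2p)=\frac{2L}{1-2p}=\rho_H\,\frac{aL}{\sinh(aL)} .\tag{2}
$$

If $p\le1/5$ then $aL\ge\ln4$, and so

$$
\rho_*\le\tfrac34\rho_H .\tag{3}
$$

Evaluating $\sigma$ with $p+y$ fixed near $1$ shows that $\rho_*/L\to1$ as $p\to0$. For $a=5$, the pair $(\rho_*,\rho_H)$ is about $(0.891,\,1.25)$ at $p=0.2$ and about $(1.51,\,20.2)$ at $p=0.01$.

Section 3 bounds the gain of a single node inside an arbitrary network. Section 4 deduces global convergence. Section 5 gives networks that do not converge, with the proofs in the Supplementary Material.

## 3 Single Node Analysis

Fix a solution of (1) and a node $k$, and drop its index. Write

$$
e=E-p,\qquad u=\sum_jW_{kj}\,e_j(t-d_{kj}),\qquad v=wI-\bar v,\qquad x=u-v .
$$

The net input to the node is $x-L$. With $\mathcal D=1+\tau_1\,d/dt$, set $y=\mathcal De$ and $z=\mathcal Du$. Once $t$ exceeds all the delays,

$$
x=h(y),\qquad z=\sum_jW_{kj}\,y_j(t-d_{kj})=\mathcal Dx+\mathcal Dv .\tag{4}
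$$

We regard $z$ as the input of the node and $y$ as its output.

### 3.1 Boundedness of the Weights

Since $\phi(\theta E)\ge1/2$, we have $I\ge1/4$ from some time $t_0$ on.

**Lemma 1.** *For any such $t_0$ and all $t\ge t_0$,*

$$
\min\{w(t_0),L\}-p\,\tau_1/\tau_2\ \le\ w(t)\ \le\ \max\{w(t_0),4(R+L)\}+\tau_1/\tau_2 .
$$

*Proof.* On a time interval where $w\ge4(R+L)$, the net input is at most $-L$, so $\tau_1e'\le-e$. The integral of $Ie$ over this interval is then at most $\tau_1$. On an interval where $w\le L$, the net input is at least $-L$, so $\tau_1e'\ge-e$. The integral of $Ie$ is then at least $-p\tau_1$. ∎

All the variables above are therefore bounded.

### 3.2 The Gain of a Node

For functions of time we write $A\gtrsim B$ if $\int_{t_0}^T(A-B)\,dt$ is bounded below as $T\to\infty$, for some $t_0$. We write $A\simeq B$ if this holds in both directions. The derivative of a bounded Lipschitz function is $\simeq0$. In particular, for bounded Lipschitz $\xi$ and continuous $\lambda$,

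$$
(\mathcal D\xi)^2\gtrsim\xi^2,\qquad \lambda(w)\,Ie\simeq0 .\tag{5}
$$

The second relation follows from the plasticity rule. We also write $e_-=\max\{-e,0\}$.

**Proposition 1.** *Suppose that $p\le1/5$, $\tau_1\ge1$ and $\rho:=\rho_*-3\tau_1^2/\tau_2>0$. Then every node satisfies*

$$
z^2\gtrsim\rho^2y^2 .
$$

*If $\theta=0$, then $z^2\gtrsim\rho_*^2y^2$ for all $p<1/2$ and all $\tau_1,\tau_2>0$.*

The operator $\mathcal D$ acts as a Popov multiplier (Popov, 1961), and for $\theta=0$ the argument is a classical absolute stability computation. The function $B$ in Step 2 is a Fenchel–Young gap, as used for fixed weights by Seung et al. (1998) and Retnaraj et al. (2026). The main new ingredient is the weight-dependent shift in Step 3, which makes the estimate uniform in $\theta$ and in the row sum.

*Proof.* **Step 1: the basic identity.** The product $yx'=h^{-1}(x)x'$ is the derivative of a bounded function. Also,

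$$
(\mathcal De)(\mathcal Dv)=ev+\tau_1(ev)'+\tau_1^2e'v' .
$$

Multiplying (4) by $y$ therefore gives

$$
yz\simeq yh(y)+ev+\tau_1^2e'v' .\tag{6}
$$

Put $\eta=1/\tau_2$. Then

$$
ev=(w-\bar w)Ie+\bar we(I-\bar I),\qquad e'v'=\eta I^2ee'+we'I'\simeq-\eta e^2II'+we'I' .\tag{7}
$$

If $\theta=0$, then $I-\bar I$ and $I'$ decay exponentially, so both expressions in (7) are $\simeq0$. Hence $yz\gtrsim\rho_*y^2$, and

$$
z^2\ge2\rho_*yz-\rho_*^2y^2\gtrsim\rho_*^2y^2 .
$$

From now on let $\theta>0$, and put $\psi(s)=\phi(\theta(p+s))$. The net input is bounded, so $E$ eventually stays in a compact subinterval of $(0,1)$. Hence, for large $t$, we have $1/2<I<1$ and $I=\psi(j)$ for a unique $j=j(t)\in(-p,1-p)$.

We also have $w\ge0$ for large $t$. Indeed, if $w\le L/2$ held for all large $t$, then $y$ would stay above a positive constant and $w$ would diverge. So $w>L/2$ at some late time, and Lemma 1 gives $w\ge L/2-p\tau_1\eta$ afterwards. This is positive, because $3\tau_1\eta<\rho_*\le10L/3$ by (2).

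**Step 2: the inhibitory loop dissipates.** Define the nonnegative quantities

$$
G=(e-j)\big(\psi(e)-\psi(j)\big),\qquad B=\int_j^e(\psi(s)-I)\,ds,\qquad \Gamma=\int_0^j(I-\psi(s))\,ds .
$$

Differentiation gives $B'=e'I'-G$. Integrating $wB'$ by parts in (7) yields

$$
e'v'\simeq wG-\eta I\,(e^2I'+eB).
$$

We have $I'\le1-I$ and

$$
eB=e\int_0^e(\psi(s)-I)\,ds+e\Gamma\le(1-I)e^2+|e|\Gamma .
$$

Since $2I(1-I)\le1/2$, it follows that

$$
e'v'\gtrsim wG-\tfrac12\eta e^2-\eta|e|\Gamma .
$$

As a function of $I$, $\Gamma$ is convex with derivative $j$. Its value at $I=\psi(e)$ is at most $|e|/2$. Its time derivative therefore satisfies

$$
\Gamma'=j\,(\psi(e)-I)\le|e|/2-\Gamma .
$$

Multiplying by $\Gamma$ gives $\Gamma^2\lesssim|e|\Gamma/2$. Together with $|e|\Gamma\le\Gamma^2+e^2/4$, this gives $|e|\Gamma\lesssim e^2/2$. Hence

$$
e'v'\gtrsim wG-\eta e^2 .\tag{8}
$$

**Step 3: a shifted target.** When $w<\bar w$ the node has too little inhibition, and we compare $e$ with a positive level $m$ instead of $0$. For $0\le w\le\bar w$, define $c=c(w)\ge0$ and $m=m(w)$ by

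$$
c+w\,\psi(m)=\bar v,\qquad m=\min\{c/\rho_H,\ p\}.
$$

For $w\ge\bar w$ put $c=m=0$.

The left side of the first equation increases in $c$ with slope at least $1$. It increases in $w$ with slope at most $1$. Thus $c$ is well defined and 1-Lipschitz in $w$. Along the solution, almost everywhere,

$$
|c'|\le\eta|e|,\qquad |m'|\le\eta|e|/\rho_H .\tag{9}
$$

Next we note that

$$
(e-m)\big(\psi(j)-\psi(m)\big)+G\ge0 .\tag{10}
$$

The first product is negative only if $m$ lies between $e$ and $j$. In that case each of its factors is no larger in modulus than the corresponding factor of $G$.

If $w\ge\bar w$, then (7) and (10) give $ev+wG\ge(w-\bar w)Ie$. If $w<\bar w$, then $v=w(\psi(j)-\psi(m))-c$. Using (10) and $0\le2I-1\le1$, we get

$$
(e-m)v+wG\ \ge\ cm-ce\ \ge\ cm-ce_--2cIe .
$$

In both cases the multiple of $Ie$ is $\lambda(w)Ie$, with $\lambda(w)=\max\{w-\bar w,0\}-2c(w)$. By (5),

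$$
(e-m)v+wG\gtrsim c\,(m-e_-).
$$

From $\tau_1e'=y-e$ we get $\tau_1(e_-)'\le y_--e_-$. Multiplying by $c$, integrating by parts and using (9) gives

$$
ce_-\lesssim cy_-+\tau_1\eta e^2 .
$$

Moreover $c(m-y_-)\ge\rho_Hm(m-y_-)$. This is an equality unless $m=p$, and then $m\ge y_-$ and $c\ge\rho_Hm$. Altogether,

$$
(e-m)v+wG\gtrsim\rho_H\,m\,(m-y_-)-\tau_1\eta e^2 .\tag{11}
$$

**Step 4: combining the estimates.** Put $q=h(y)-\rho y$ and

$$
\xi=u-\rho e=q+v+\rho\tau_1e' .
$$

Then $z-\rho y=\mathcal D\xi$. By (5),

$$
(z-\rho y)^2\gtrsim\xi^2\ge-2\rho m\xi-\rho^2m^2 .
$$

With (6), this gives

$$
\begin{aligned}
\frac{z^2-\rho^2y^2}{2\rho}&=y(z-\rho y)+\frac{(z-\rho y)^2}{2\rho}\\
&\gtrsim(y-m)q+(e-m)v+\tau_1^2e'v'-\rho\tau_1me'-\frac\rho2m^2 .
\end{aligned}
$$

By (9), $-me'\simeq m'e\ge-\eta e^2/\rho_H$. We now insert (8) and (11), using $\tau_1^2wG\ge wG$ and $e^2\lesssim y^2$. The result is

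$$
\frac{z^2-\rho^2y^2}{2\rho}\gtrsim Q:=(\sigma(y)-\rho)\,y(y-m)-\ell y^2-\rho_Hmy_-+Am^2,
$$

where

$$
\delta=3\tau_1^2\eta=\rho_*-\rho,\qquad \ell=\frac\delta3\Big(2+\frac\rho{\rho_H}\Big)\le\delta,\qquad A=\rho_H-\frac\rho2 .
$$

**Step 5: $Q$ is nonnegative.** By (3),

$$
\rho_H-\rho-\ell\ge\tfrac14\rho_H,\qquad A\ge\tfrac58\rho_H,\qquad \rho_H-\rho\ge\tfrac14\rho_H+\delta\ge\tfrac43\delta .
$$

There are three cases.

- If $y<0$, then $\sigma(y)\ge\rho_H$, so $Q\ge\frac14\rho_Hy^2-\rho m|y|+Am^2$. This form is nonnegative because $\rho^2\le\frac9{16}\rho_H^2\le\rho_HA$.
- If $0\le y\le m$, then $y\le p<1/2-p$ and $\sigma(y)\le\rho_H$. So $Q\ge\frac14\rho_Hy^2-(\rho_H-\rho)my+Am^2$. This is nonnegative because $(\rho_H-\rho)^2\le\rho_HA$.
- If $y>m$, then $\sigma(y)\ge\rho_*$ gives $Q\ge(\delta-\ell)y^2-\delta my+Am^2$. This is nonnegative because
$$
4(\delta-\ell)A=\tfrac43\,\delta\,(\rho_H-\rho)\,A/\rho_H\ge\tfrac{10}9\delta^2 .
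$$

Hence $z^2\gtrsim\rho^2y^2$. ∎

## 4 The Fully Coupled $N$-Node System

### 4.1 Local Stability of the Set Point

We first record that the local guarantee of Nicola et al. (2018) holds without conditions on row sums or delays.

**Lemma 2.** *If $r(W)<\rho_H$, the set point is locally exponentially stable.*

*Proof.* Consider a nonzero solution of the linearization proportional to $e^{\lambda t}$, with $\operatorname{Re}\lambda\ge0$. If $\lambda=0$, the third, second and first equations force the $E$, $I$ and $w$ components to vanish in turn. So $\lambda\ne0$. The $E$ components then form a nonzero vector $\hat e$ with

$$
\Big[\rho_H(1+\tau_1\lambda)+\frac{\bar w_k\theta\phi'(\theta p)}{1+\lambda}+\frac{\bar I^2}{\tau_2\lambda}\Big]\hat e_k=\sum_jW_{kj}e^{-\lambda d_{kj}}\hat e_j .
$$

The bracket has real part at least $\rho_H$. Thus $\rho_H|\hat e|\le W|\hat e|$ componentwise, which implies $r(W)\ge\rho_H$. ∎

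### 4.2 Global Convergence

**Theorem 1.** *Let $p\le1/5$ and $\tau_1\ge1$, and suppose that*

$$
r(W)<\rho_*-\frac{3\tau_1^2}{\tau_2}.\tag{12}
$$

*Then, for every $\theta\ge0$ and all delays, the set point of (1) is stable and every solution converges to it. If $\theta=0$, the condition $r(W)<\rho_*$ suffices, for all $p<1/2$ and all $\tau_1,\tau_2>0$.*

*Proof.* Stability follows from Lemma 2. Convergence follows from a small-gain argument (Zames, 1966).

Let $\rho$ be the right side of (12), or let $\rho=\rho_*$ when $\theta=0$. Let $Y_k(T)$ be the norm of $y_k$ in $L^2(0,T)$. Proposition 1 and (4) give

$$
\rho\,Y_k(T)\le\sum_jW_{kj}Y_j(T)+C,
$$

with $C$ independent of $T$. Since $r(W)<\rho$, the matrix $(\rho-W)^{-1}$ exists and is nonnegative. So every $Y_k(T)$ is bounded, and $y_k\in L^2(0,\infty)$.

By Lemma 1, $y_k$ has a bounded derivative for large $t$. Hence $y_k\to0$. It follows in turn that $e_k\to0$, $I_k\to\bar I$ and $v_k=u_k-h(y_k)\to0$. Therefore $w_k\to\bar w_k$. ∎

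Under these hypotheses there are no oscillations of any amplitude and no chaotic invariant sets. Condition (12) is preserved when nodes or connections are deleted, since deletion cannot increase $r(W)$.

## 5 Persistent Bursting Below the Hopf Threshold

All delays are zero in this section. We say that a solution *bursts forever* if some node has $E_k\ge1/2$ at arbitrarily large times. Such a node also has $\liminf E_k\le p$, because its weight is bounded. It therefore keeps making large excursions.

### 5.1 Directed Rings and the Sharp Threshold

**Theorem 2.** *Fix $a>0$, $p<1/2$, $\tau_1>0$ and $\rho\in(\rho_*,\rho_H)$. There is $\theta_0>0$ such that, for every sufficiently large $\tau_2$, some directed ring with self-coupling at some of its nodes has $r(W)<\rho$ and the following properties for all $\theta\in[0,\theta_0]$.*

1. *The set point is locally exponentially stable.*
2. *All solutions from an open set of initial conditions burst forever. This set contains the state obtained from the set point by raising one particular $E_k$ to $p+y^*$.*

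The proof is in Section S1. Travelling pulses in rate models with slow negative feedback are well known (Pinto and Ermentrout, 2001). The difficulty is to sustain one arbitrarily close to $\rho_*$, where the active state barely exists.

We build the ring from long identical modules. In each module a self-coupled node acts as a latch and restores the duration of the pulse. Homeostasis in the following nodes cuts the pulse off, which allows the next latch to switch off later. Because the latches are far apart, they add almost nothing to the spectral radius.

Theorems 1 and 2 together determine the threshold.

**Corollary.** *Fix $a>0$, $p\le1/5$ and $\tau_1\ge1$. Let $\mathcal R(\tau_2)$ be the supremum of all $\rho$ such that every solution of (1) converges to the set point, for all $N$, all $\theta\ge0$ and all $W$ with $r(W)<\rho$. Then*

$$
\lim_{\tau_2\to\infty}\mathcal R(\tau_2)=\rho_*=\min_{p<E<1}\frac{\phi^{-1}(E)-\phi^{-1}(p)}{E-p}.
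$$

*The limit is the same whether or not delays are allowed.*

### 5.2 Undirected Rings at Low Rates

Connectomes obtained from imaging are nearly symmetric, and $\theta$ need not be small. At low rates, neither fact restores the linear threshold.

**Theorem 3.** *Fix $a,\tau_1,\tau_2>0$. For every sufficiently small $p$ there is an undirected ring of identical self-coupled nodes with $r(W)<1224\,\rho_*$ and the following property. For every $\theta\ge0$, its set point is locally exponentially stable and all solutions from a nonempty open set burst forever.*

The proof is in Section S2. We have not tried to optimize the constant. For fixed $\tau_1\ge1$ and $\tau_2$, Theorems 1 and 3 show that the global threshold for symmetric networks has order $\log(1/p)$ as $p\to0$, at every $\theta$.

## 6 Discussion

For low target rates, fast inhibition and slow plasticity, there are three ranges of excitation. Below $\rho_*$, homeostasis succeeds in every network and from every state. Between $\rho_*$ and $\rho_H$, it corrects small disturbances in every network, but in some networks one stimulus starts permanent bursting. Above $\rho_H$, the set point itself can lose stability, and this is where Nicola et al. (2018) found chaos. As the target rate decreases, the middle range occupies nearly all of the region below $\rho_H$.

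The guarantee also extends beyond conditions based on the maximal slope of the sigmoid, which for nonnegative weights read $r(W)<4/a$. We have $\rho_*>4/a$, and the ratio is unbounded as $p\to0$. Above $4/a$, even a single node with a frozen weight can be bistable. Plasticity thus brings to the set point networks that would otherwise have several attractors.

Several questions remain open.

- For $\theta>0$, Theorem 1 does not cover $p>1/5$ or $\tau_1<1$.
- Sharpness is proved only as $\tau_2\to\infty$, using rings whose size grows with $\tau_2$. For the parameters $a=5$, $p=0.2$, $\tau_1=1$ of Nicola et al. (2018), the bound in (12) is $0.29$ at their value $\tau_2=5$, and $0.86$ at $\tau_2=100$.
- The threshold is a worst case over networks and over $\theta$. We have not determined the exact constant for symmetric matrices or for a fixed $\theta>0$, and a particular connectome may tolerate more excitation.

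## References

Abeysuriya, R. G., et al. (2018). A biophysical model of dynamic balancing of excitation and inhibition in fast oscillatory large-scale networks. *PLoS Computational Biology*, 14.

Al-Darabsah, I., Campbell, S. A., and Rahman, B. (2023). Distributed delay and desynchronization in a brain network model. arXiv:2311.15329.

Desoer, C. A. and Lin, C.-A. (1985). Tracking and disturbance rejection of MIMO nonlinear systems with PI controller. *IEEE Transactions on Automatic Control*, 30.

Gokhale, A., Proskurnikov, A. V., Kawano, Y., and Bullo, F. (2026). Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119.

Greenberg, J. M. and Hastings, S. P. (1978). Spatial patterns for discrete models of diffusion in excitable media. *SIAM Journal on Applied Mathematics*, 34.

Harnack, D., Pelko, M., Chaillet, A., Chitour, Y., and van Rossum, M. C. W. (2015). Stability of neuronal networks with homeostatic regulation. *PLoS Computational Biology*, 11.

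Hellyer, P. J., Jachs, B., Clopath, C., and Leech, R. (2016). Local inhibitory plasticity tunes macroscopic brain dynamics and allows the emergence of functional brain networks. *NeuroImage*, 124.

Nicola, W. and Campbell, S. A. (2021). Normalized connectomes show increased synchronizability with age through their second largest eigenvalue. *SIAM Journal on Applied Dynamical Systems*, 20. arXiv:2007.00079.

Nicola, W., Hellyer, P., Campbell, S. A., and Clopath, C. (2018). Chaos in homeostatically regulated neural systems. arXiv:1801.09997.

Pinto, D. J. and Ermentrout, G. B. (2001). Spatially structured activity in synaptically coupled neuronal networks: I. Traveling fronts and pulses. *SIAM Journal on Applied Mathematics*, 62.

Popov, V. M. (1961). Absolute stability of nonlinear systems of automatic control. *Automation and Remote Control*, 22.

Retnaraj, W., Betteti, S., Bullo, F., and Cortés, J. (2026). Global stability certificates for asymmetric firing-rate networks. arXiv:2612.15707.

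Seung, H. S., Richardson, T. J., Lagarias, J. C., and Hopfield, J. J. (1998). Minimax and Hamiltonian dynamics of excitatory-inhibitory networks. *Advances in Neural Information Processing Systems*, 10.

Simpson-Porco, J. W. (2021). Analysis and synthesis of low-gain integral controllers for nonlinear systems. *IEEE Transactions on Automatic Control*, 66. arXiv:2003.01348.

Turrigiano, G. G. and Nelson, S. B. (2004). Homeostatic plasticity in the developing nervous system. *Nature Reviews Neuroscience*, 5.

Vogels, T. P., Sprekeler, H., Zenke, F., Clopath, C., and Gerstner, W. (2011). Inhibitory plasticity balances excitation and inhibition in sensory pathways and memory networks. *Science*, 334.

Wilson, H. R. and Cowan, J. D. (1972). Excitatory and inhibitory interactions in localized populations of model neurons. *Biophysical Journal*, 12.

Zames, G. (1966). On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11.

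## Supplementary Material

## S1: Proof of Theorem 2

Part 1 follows from Lemma 2, so we prove Part 2.

Fix $g\in(\rho_*,\rho)$. The equation $\sigma(y)=g$ has two roots, with $0<y^u<y^*<y^s$. Put $y^c=y^u/2$ and $\sigma_c=\sigma(y^c)>g$. We call node $k$ *active* when $y_k>y^c$, and write $\chi_k$ for the indicator of this event.

The letters $c$ and $C$ now denote positive constants that depend only on $a,p,\tau_1,g$. The other parameters are chosen in the following order, each depending on the earlier ones: $\kappa$ small, $n$ large, $K$ large, $\nu$ small, and then $\mu$ and $\varepsilon=\tau_1/(4\tau_2)$ small. We set

$$
T_1=\kappa^{10},\qquad T_2=\kappa^8,\qquad \Delta=K\varepsilon .
$$

### The Network

A *gate with threshold* $\vartheta\in[y^*,y^s]$ is a directed path of $n$ nodes. Its first node receives input with weight $gy^u/\vartheta<g$, and its other links have weight $g$. Its *input* is the value of $y$ at the preceding node. Its *output* is the value of $y$ at its last node.

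A *module* consists of three parts in series:

1. a *latch*, which is one node with input weight $g$ and self-weight $s=\rho_*+\kappa^9<g$;
2. a gate with threshold $y^*$;
3. a gate with threshold $y^s-2\kappa^{11}$.

We join $M=\lceil\varepsilon^{-2}\rceil$ modules in a ring and number them modulo $M$. Node $0$ is the latch of module $0$. The Perron eigenvalue $r$ satisfies $r^{2n}(r-s)\le g^{2n+1}$, so $r(W)<\rho$ for large $n$.

### Equations and Initial Data

Let the initial data lie within $\mu$ of

$$
E_{-1}=p+y^*,\qquad E_k=p\ \ (k\ne-1),\qquad I_k=\tfrac12,\qquad w_k=2\bar v_k .
$$

Choose $\theta_0$ so small that $\phi(\theta_0)\le1/2+\mu$ and this set contains the stimulated set point for all $\theta\le\theta_0$. Then $|I_k-1/2|\le\mu$ and $|I_k'|\le2\mu$ for all time. By Lemma 1, $|w_k|$ and $|x_k|$ are at most $C$.

Define

$$
\Omega_k=\mathcal Dv_k,\qquad \omega_k=\mathcal D(w_k/2-\bar v_k)=w_k/2-\bar v_k+2\varepsilon I_ke_k .
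$$

Then $\Omega_k-\omega_k=\mathcal D[w_k(I_k-1/2)]$ and $4\tau_2\omega_k'=2I_ky_k+2\tau_1e_kI_k'$.

From now on we measure time in units of $4\tau_2$, and denote the new derivative by a dot. Equation (4) becomes

$$
\varepsilon\dot x_k=-x_k+(Wy)_k-\Omega_k,\qquad |\Omega_k-\omega_k|\le\nu,\qquad |\dot\omega_k-y_k|\le\nu .\tag{13}
$$

In particular $|\dot\omega_k|\le1$.

At $t=0$, the value $x_0$ is close to $gy^*>h(y^*)$. All other $x_k$, and all $\omega_k$, are $O(\mu+\varepsilon)$. For $t<0$ we freeze $x_k$ and $\omega_k$ at their initial values, except that we put $x_0=0$, and we define $\Omega_k$ by the first equation of (13). Then (13) holds for all real $t$, apart from one upward jump of $x_0$. No node is active for $t<0$.

### Properties of a Gate

**Lemma 3.** *Suppose that the hypothesis in one row of the table holds throughout $[t-\Delta,t]$, with the bound on $\Omega$ holding at every node of the gate. Then the conclusion holds at time $t$.*

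| | Input | $\Omega$ | Conclusion |
|---|---|---|---|
| G1 | $\ge\vartheta+\kappa^9$ | $\le2\kappa^{10}$ | $y\ge y^u$ at every node |
| G2 | $\ge\vartheta+\kappa^{11}$ | $\le\kappa^{12}$ | output $\ge y^s-\kappa^{11}$ |
| G3 | any | $\ge y^u\kappa^{10}/2$ | output $\le y^s-3\kappa^{11}$ |
| G4 | $\le\vartheta-\kappa^{11}$ | $\ge-\kappa^{23/2}$ | output $\le\kappa^{11}$ |
| G5 | any | $\le2\kappa^{10}$ | output $\ge-\kappa^{19/2}$ |
| G6 | $\le y^c$ | $\ge-\kappa^{7/2}$ | no node is active, and output $\le\kappa^3$ |

*Proof.* Let $F_b(y)=h^{-1}(gy-b)$, which is increasing in $y$. Suppose that the input is at most $Y$ and $\Omega\ge b$. We apply the first equation of (13) to each node in turn, allowing a time $\Delta/n$ for each. The $j$th node then has

$$
y\le F_b^{\,j}(y^uY/\vartheta)+o(1)\qquad(K\to\infty),
$$

uniformly in $\varepsilon$. The same holds with all inequalities reversed.

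The function $h(y)-gy$ has exactly three zeros, $0$, $y^u$ and $y^s$, and they are simple. For small $|b|$, the map $F_b$ therefore has exactly three fixed points, each within $C|b|$ of one of these. For $b>0$ the largest is at most $y^s-cb$.

Iterates starting above the middle fixed point converge monotonically to the largest one. Iterates starting below it converge monotonically to the smallest one. For small $\kappa$, the starting point is above the middle fixed point in G1 and G2, and below it in G4 and G6. In G3 and G5 we start from $1$ and $-1$, respectively. For large $n$ the iterates satisfy each conclusion strictly, and we then take $K$ large. ∎

### The Wake of a Pulse

**Lemma 4.** *There are $\alpha>0$ and $\gamma\in(0,1)$, depending only on $a,p,\tau_1,g$, such that*

$$
\omega_k(t)^2\le C(\varepsilon+\nu)+C\sum_{j\ge0}\gamma^j\int_{-\infty}^te^{-\alpha(t-t')}\chi_{k-j}(t')\,dt' .\tag{14}
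$$

*Moreover, if $b>0$ and all $\Omega_k\le b$ up to time $t$, then all $y_k\ge-Cb$ up to time $t$.*

*Proof.* Let $z=Wy$, and define

$$
V_k=\varepsilon\int_0^{x_k}h^{-1}(x)\,dx+\tfrac12(\omega_k+\alpha\varepsilon x_k)^2 .
$$

Then $V_k\ge0$ and $V_k=\omega_k^2/2+O(\varepsilon)$. By (13),

$$
\dot V_k+\alpha V_k\le y_k(z_k-x_k)+\tfrac\alpha2(z_k-x_k)^2+C(\varepsilon+\nu).
$$

We have $|x_k|\le C|y_k|$ and $x_ky_k\ge\sigma_cy_k^2-C\chi_k$. Put $\beta_k=\sigma_c-W_{kk}\ge\sigma_c-g$. The right side is then at most

$$
\Big(\frac{g^2}{2\beta_k}+C\alpha\Big)y_{k-1}^2-\Big(\frac{\beta_k}2-C\alpha\Big)y_k^2+C(\chi_k+\varepsilon+\nu).
$$

Let $\gamma_k$ be the ratio of the first coefficient to the second. For small $\alpha$, there is $\gamma<1$ with $\gamma_k\le\gamma^2$ at gate nodes, while $\gamma_k\le C$ at latches. For large $n$, any product of $j$ consecutive $\gamma_k$ is therefore at most $C\gamma^j$.

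Let $Y_k$ and $X_k$ be the integrals of $y_k^2$ and $\chi_k$ against $e^{-\alpha(t-t')}$ over $t'\le t$. The jump at time $0$ changes $V_0$ by $O(\varepsilon)$, so integration gives

$$
cV_k(t)+Y_k\le\gamma_kY_{k-1}+C(X_k+\varepsilon+\nu).
$$

Iterating this around the ring proves (14).

For the second claim, let $Z_k$ be the supremum of $(y_k)_-$ up to time $t$. When $y_k<0$,

$$
\varepsilon\dot x_k\ge(\rho_H-W_{kk})|y_k|-gZ_{k-1}-b .
$$

Hence $(\rho_H-W_{kk})Z_k\le gZ_{k-1}+b$. The same iteration gives $Z_k\le Cb$. ∎

### The Pulse Circulates Forever

Put $t_0=0$ and $t_l=-\infty$ for $l<0$. For $l\ge1$, let $t_l$ be the first time from $t_{l-1}$ on at which the latch of module $l$ has $y\ge y^*-\kappa^9$. Since $|\varepsilon\dot x_k|\le C$, an inactive latch needs a time at least $c_0\varepsilon$ to reach this level, for a constant $c_0>0$.

We prove the following statement by induction on $i\ge0$.

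**P($i$).** *For $1\le l\le i$ we have $c_0\varepsilon\le t_l-t_{l-1}\le4\Delta$. For every $l\ge1$, no node of module $l$ is active at the times $t\le t_i$ that lie in $[t_{l-M}+2T_2,\ t_{l-1}]$.*

P(0) follows from the initial data. Assume P($i$).

**Step 0: bounds on the weights.** Up to time $t_i$, each node is active only within intervals of length at most $3T_2$. These are separated by gaps of length at least $c_0/(2\varepsilon)$. By Lemma 4 and $|\dot\omega_k|\le1$,

$$
|\Omega_k|\le C\kappa^4,\qquad y_k\ge-C\kappa^4\qquad\text{for all }k\text{ and }t\le t_i+5\Delta .\tag{15}
$$

Now let $0\le l\le i$, and let $k$ belong to module $l-1$, $l$ or $l+1$. At time $t_l$, any activity of node $k-j$ either occurred within the last $4(j+2)\Delta$ time units or precedes one of the long gaps. So (14) gives $\omega_k(t_l)^2\le C(\Delta+\nu)$. For these nodes, and for times up to $t_i+5\Delta$, we obtain:

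- **(a)** $|\omega_k|,|\Omega_k|\le\kappa^{12}$ when $|t-t_l|\le5\Delta$;
- **(b)** $\Omega_k\le2\kappa^{10}$ on $[t_l-5\Delta,\ t_l+T_1]$;
- **(c)** $\Omega_k$ decreases by at most $C\kappa^{12}$ over any subinterval of $[t_l,\ t_l+2T_2]$, by (13) and (15).

In Steps 1–3 we take $0\le l\le i$, and all assertions are restricted to $t\le t_i+5\Delta$.

**Step 1: the pulse advances.** By (b) and G5, the input to latch $l$ is at least $-\kappa^{19/2}$ on $[t_l,t_l+T_1]$. For $|y-y^*|\le\kappa^9$ we have

$$
sy-h(y)=y\,(s-\sigma(y))\ge c\kappa^9 .
$$

So $\varepsilon\dot x\ge c\kappa^9$ while the latch is in this band. The latch therefore has $y\ge y^*+\kappa^9$ on $[t_l+\Delta,\ t_l+T_1]$.

By (a) and two applications of G2, the output of module $l$ exceeds $y^*$ on $[t_l+3\Delta,\ t_l+4\Delta]$. On this interval the next latch satisfies

$$
\varepsilon\dot x\ge-x+gy^*-C\kappa^4 .
$$

Since $gy^*>h(y^*)$, we get $t_{l+1}\le t_l+4\Delta$. In particular $t_{i+1}\le t_i+4\Delta$.

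**Step 2: the gates cut the pulse off.** By Step 1 and G1, every node of the first gate of module $l$ has $y\ge y^u$ on $[t_l+2\Delta,\ t_l+T_1]$. By (a) and (c), these nodes have $\Omega\ge y^u\kappa^{10}/2$ on $[t_l+T_1,\ t_l+2T_2]$. On the same interval, the nodes of the second gate have $\Omega\ge-C\kappa^{12}$.

Apply G3 to the first gate and G4 to the second. The output of module $l$ is then at most $\kappa^{11}$ on $[t_l+2T_1,\ t_l+2T_2]$.

**Step 3: the latch switches off.** Suppose that $t_l+T_2\le t_i$. We claim that latch $l$ is inactive at some time in $J=[t_l+2T_1,\ t_l+T_2]$.

Its input is at most $\kappa^{11}$ on $J$. For $l\ge1$ this is Step 2 for module $l-1$. For $l=0$, module $M-1$ is still inactive by P($i$), and we apply (a), (c) and G4 to its second gate.

If the latch were active throughout $J$, it would have $\Omega\ge c\kappa^8$ on the second half of $J$. For $y>0$ we have $sy-h(y)\le\kappa^9$. So on that half,

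$$
\varepsilon\dot x\le\kappa^9+g\kappa^{11}-c\kappa^8 .
$$

For small $\varepsilon$ this contradicts the boundedness of $x$.

**Step 4: the wake stays inactive.** We now restrict all assertions to $t\le t_{i+1}$. We show, by induction on $l\ge0$, that

$$
\text{the output of module }l\text{ is at most }\kappa^3\text{ on }[t_{l-M}+2T_1,\ t_l].\tag{16}
$$

For $l=0$ this follows from the initial data.

Assume (16) for $l-1$. On $[t_{l-M}+2T_1,\ t_{l-1}]$, whenever latch $l$ has $y=y^c$, it satisfies

$$
\varepsilon\dot x\le-(\sigma_c-s)y^c+C\kappa^3<0 .
$$

So it cannot become active on this interval. It is therefore inactive on $[t_{l-M}+\frac32T_2,\ t_{l-1}]$. For $l<M$ this uses the initial data. For $l\ge M$ it uses Step 3, whose hypothesis holds whenever this interval contains a time $t\le t_{i+1}$.

By (15) and two applications of G6, the whole module is inactive on $[t_{l-M}+2T_2,\ t_{l-1}]$, and its output there is at most $\kappa^3$. Step 2 covers $[t_{l-M}+2T_1,\ t_{l-M}+2T_2]$.

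It remains to treat $[t_{l-1},t_l]$ when $l-1\le i$. The latch has $y\le y^*-\kappa^9$ on $[t_{l-1}-2\Delta,\ t_l]$. Bound (a) at $t_{l-1}$ and two applications of G4 then bound the output by $\kappa^{11}$. This proves (16).

Along the way we have proved the inactivity statement of P($i+1$). Latch $i+1$ is inactive at $t_i$, so $t_{i+1}-t_i\ge c_0\varepsilon$. Together with Step 1, this gives P($i+1$).

Thus all $t_l$ are finite and tend to infinity. By Step 1, each latch has $y\ge y^*$ on infinitely many intervals of length $T_1-\Delta$, which is much larger than $\varepsilon$. Since $\varepsilon\dot e=y-e$ and $p+y^*>1/2$, its activity $E$ exceeds $1/2$ on each of these intervals at some time. ∎

## S2: Proof of Theorem 3

Take a ring with $W_{kk}=1200L$ and $W_{k,k\pm1}=12L$. By (2), $r(W)=1224L<1224\rho_*$. For small $p$ this is below $\rho_H$, so Lemma 2 gives local stability. We show that the ring behaves like the excitable automaton of Greenberg and Hastings (1978).

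Call a node *silent* if $E\le1/20000$ and *quiet* if $E\le1/200$. Consider initial data satisfying:

- $E_0>1/2$, and $E_k<1/20000$ for $k\ne0$;
- $I_k\in(1/2,1)$ for all $k$;
- $w_{-1}\in(600L,601L)$, and $w_k\in(L,3L)$ for $k\ne-1$.

For every $\theta$, each $I_k$ stays in $[1/2,1]$, and we use nothing else about $I_k$. Since $L\to\infty$ as $p\to0$, Lemma 1 gives $L/2\le w_k\le5000L$ for small $p$.

Write $X$ for the net input to a node. For small $p$ the following four facts hold.

**Rest.** A silent node with quiet neighbours has $X\le0.18L-w/2\le-0.07L$, so it stays silent. If also $w\ge3L$, then $X\le-1.32L$ and $\phi(X)\le p/2$. Hence $w$ falls below $3L$ within a time $T_R$ that is independent of $N$ and $\theta$. As in Lemma 1, it then stays below $4L$ while the neighbours remain quiet.

**Refractoriness.** A silent node with $w\ge100L$ has $X\le-25L$, so it stays silent whatever its neighbours do. Since $w'\ge-p/\tau_2$, a silent node with $w\ge600L$ remains in this state for a time at least $500L\tau_2/p$.

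**Ignition.** Suppose that $w\le5L$, and that either $E\ge1/200$ or a neighbour has $E\ge1/2$. Then $X\ge L$ and $\phi(X)\ge3/4$. While these conditions hold, $E$ reaches $1/2$ within a time $2\tau_1$. A weight changes by less than $L$ during a time $6\tau_1$.

**Termination.** An ignited node keeps $E\ge1/2$ until $w=600L$, which takes longer than $4\tau_1$. Its weight grows at a rate bounded below independently of $p$ for as long as the node is not silent. Since $w\le5000L$, the node becomes silent within a time $T_F=O(L)$ of the start of ignition, with $w\ge600L$. For small $p$, the refractory period that follows is longer than $T_F+4\tau_1$.

Put $t_0=0$. Let $t_l$ be the first time from $t_{l-1}$ on at which $E_l\ge1/200$, with indices taken modulo $N$. Let $S_l=[t_{l-N}+T_F,\ t_{l-1}]$, where the left endpoint is $0$ if $l<N$. We claim that for large $N$ and all $l\ge1$:

1. node $l$ is silent on $S_l$;
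2. $w_l(t_{l-1})\le4L$;
3. $\tau_1/250\le t_l-t_{l-1}\le4\tau_1$.

Suppose that statement 1 holds up to time $t_i$, and that statements 2 and 3 hold for $l\le i$.

If $i+1\le N-2$, node $i+1$ has been at rest since time $0$, when its weight was below $3L$. Otherwise it has been at rest for a time at least $(N-2)\tau_1/250-T_F-4\tau_1$, which exceeds $T_R$ for large $N$. In both cases $w_{i+1}(t_i)\le4L$.

By ignition and termination, node $i$ has $E\ge1/2$ on $[t_i+2\tau_1,\ t_i+4\tau_1]$. So $t_{i+1}\le t_i+4\tau_1$. The lower bound on $t_{i+1}-t_i$ follows from $\tau_1E'\le1$.

Finally, suppose that statement 1 first fails at a time $t\in[t_i,t_{i+1}]$, at node $l$. The node cannot be refractory at time $t$. So either its neighbour $l+1$ has never fired, or that neighbour last fired more than $T_F$ ago. Thus $t\in S_{l+1}$, and node $l+1$ is silent. Node $l-1$ is silent on $S_{l-1}$ and quiet until $t_{l-1}$, so it is quiet at time $t$. Node $l$ is therefore at rest and stays silent, a contradiction.

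This proves the claim. Every node ignites once per lap, so the solution bursts forever. ∎
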